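# A Counting Rule for Identifying the Distribution of Individual Returns in Analytic Additive Models with Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a triangular model in which each individual has her own additive response function. The components are unknown real-analytic functions of an input and of a compactly supported latent type of unknown finite dimension. The intercept is independent noise plus a term that is bounded above and may depend on the type. Given the first-stage errors, the instruments are independent of the response function and move the inputs over some open set. Suppose that distinct types have distinct return curves, and that any $c\ge1$ independent directions of heterogeneity affect the returns to at least $2c+1$ inputs. We prove that one cross-section with a scalar outcome then identifies the joint distribution of all potential outcomes. Rank invariance, proxies and large support are not needed. The conclusion fails if $2c+1$ is replaced by $2c$, or if additivity is dropped. With fully independent instruments, a consistent first stage and a compact parameter set, a minimum distance estimator is consistent.

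**Keywords:** Additive Regression, Control Function, Endogeneity, Individual Treatment Effects, Nonparametric Identification, Random Coefficients

**JEL Classification Codes:** C14, C21, C36

## 1 Introduction

Additive models make it possible to study several regressors without a parametric form and without the curse of dimensionality (e.g., Horowitz and Mammen, 2004). Ozabaci, Henderson and Su (2013, henceforth OHS) bring them to the triangular system of Newey et al. (1999). Their empirical aim is to describe heterogeneity. They report percentiles and densities of the return to child care, and they separate the children who gain from those who lose.

In their model, however, every child has the same response curves. Two children with the same amount of care have the same return to it, so the reported distribution of returns is a transformation of the distribution of care. To learn how many children are harmed, one must let the curves differ across children. This raises an identification problem. Even a randomized cross-section reveals only the marginal distribution of each potential outcome, whereas an individual return compares two outcomes of the same person.

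We show that additivity can solve this problem when it holds person by person. Let the response to the $d$ inputs be

$$\varepsilon+\alpha+g_1(w_1,\eta)+\dots+g_d(w_d,\eta).$$

The $g_j$ are unknown real-analytic functions. The type $\eta$ has compact support and unknown finite dimension $r$, and distinct types have distinct return curves. The term $\alpha$ is bounded above and may depend on $\eta$ in any way. The noise $\varepsilon$ is independent of $(\alpha,\eta)$ and has an arbitrary unknown distribution. Our main condition is a counting rule: any $c\geq1$ independent directions in the type space affect the returns to at least $2c+1$ inputs. It holds generically when $d\ge2r+1$.

Under these conditions, the marginal distributions on any open set of inputs determine the law of the whole random response function. The result carries over to endogenous inputs when the conditions hold given the first-stage errors and the instruments are conditionally independent of the response function. It identifies the distribution of individual returns and the share of people harmed, in every observable group. It is false with $2c$ in place of $2c+1$, and it is false without additivity.

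Earlier routes to such distributions use other information.

- Matzkin (2003) assumes monotonicity in a scalar unobservable. Without monotonicity, Hoderlein and Mammen (2007) identify conditional averages of returns.
- Carneiro et al. (2003) use several measurements of each individual.
- Beran and Millar (1994), Masten (2018) and Gaillac and Gautier (2021) identify the law of random coefficients on known functions of the regressors. Newey and Stouli (2018) study average effects in such models with control variables.

The closest results allow unknown functions. Fox and Gandhi (2009) and Kitamura and Laage (2018) treat discrete mixtures. Lewbel and Pendakur (2017) treat additive models in which each regressor is rescaled by its own random coefficient, under independence and support conditions; their model and ours are not nested. We know of no earlier result for a single scalar outcome that allows a multidimensional continuum of types and leaves unknown how the type enters each curve.

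Section 2 sets out the model and an estimator, and Section 3 states the assumptions and theorems. Section 4 adds a partially linear part, Section 5 examines the limits of the result, and Section 6 concludes. The main proofs are in the appendix.

## 2 Methodology

This section introduces the model, explains why additivity is informative, and describes a three-step estimator.

Dots denote derivatives with respect to a scalar input, and $\|\cdot\|$ is the Euclidean norm. The inputs lie in a product $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_d$ of open intervals. The space $C^1(\mathcal W)$ carries the topology of locally uniform convergence of functions and their gradients. A law on this space is determined by its finite-dimensional distributions.

### 2.1 Model

Let $\mathbf X$ be the endogenous regressors, $\mathbf Z_1$ the included exogenous regressors and $\mathbf Z_2$ the excluded instruments. Put $\mathbf Z=(\mathbf Z_1',\mathbf Z_2')'$ and $\mathbf W=(\mathbf X',\mathbf Z_1')'\in\mathcal W$. We observe $(Y,\mathbf X,\mathbf Z)$, where

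$$Y=F(\mathbf W),\qquad \mathbf X=m(\mathbf Z)+\mathbf U,\qquad E(\mathbf U\mid\mathbf Z)=0. \tag{2.1}$$

The random function $F\in C^1(\mathcal W)$ lists the individual's potential outcomes. Given $\mathbf U=u$, it has the form

$$F(w)=\varepsilon+\alpha+G(w,\eta),\qquad G(w,\eta)=\sum_{j=1}^d g_j(w_j,\eta),\qquad \eta\in H. \tag{2.2}$$

The type space $H$, the functions $g_j$ and the law of $(\varepsilon,\alpha,\eta)$ are unknown, and all of them may depend on $u$. People may therefore select inputs on their own returns $\dot g_j(\cdot,\eta)$. The outcome equation of OHS has a single type, common to all $u$. We do not require $m$ or the control function to be additive.

To see what additivity contributes, take $g_j=\eta'\phi_j(w_j)$ with $\phi_j$ unknown, and assume finite variances. For $j\ne k$,

$$\partial_j\partial_k\operatorname{Var}F(w)=2\operatorname{Cov}\{\partial_jF(w),\partial_kF(w)\}=2\,\dot\phi_j'\operatorname{Var}(\eta)\,\dot\phi_k .$$

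The marginal distributions thus reveal the off-diagonal part of the covariance matrix of returns. Recovering its diagonal is the factor analysis problem of Anderson and Rubin (1956).

In the general case we use the factorization

$$e^{tG(w,\eta)}=\prod_{j=1}^d e^{tg_j(w_j,\eta)}.$$

It makes the inputs behave like conditionally independent measurements of the type, although no such measurements are observed. This recalls the three-way decompositions of Kruskal (1977) and Hu and Schennach (2008). We do not assume the completeness conditions used in the latter.

### 2.2 Estimation

Write $\mathbf R=(m(\mathbf Z)',\mathbf Z_1')'$ and $\bar{\mathbf U}=(\mathbf U',0')'$, so that $\mathbf W=\mathbf R+\bar{\mathbf U}$. Let $P(\mu,Q)$ be the law of $(F(\mathbf R+\bar{\mathbf U}),\mathbf U,\mathbf R)$ when $(F,\mathbf U)\sim\mu$ and $\mathbf R\sim Q$ are independent. Fix a set $\mathcal M$ of candidate laws $\mu$.

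1. Estimate $m$, for instance by series regression. Form the fitted values $\widehat{\mathbf R}_i$ and the residuals $\widehat{\mathbf U}_i$. Let $\widehat P$ and $\widehat Q$ be the empirical laws of $(Y_i,\widehat{\mathbf U}_i,\widehat{\mathbf R}_i)$ and of $\widehat{\mathbf R}_i$.
2. Choose a measurable $\widehat\mu\in\mathcal M$ that minimizes $d_{BL}\{\widehat P,P(\mu,\widehat Q)\}$ to within $1/n$, where $d_{BL}$ is the bounded Lipschitz metric.
3. Estimate the joint law of returns and inputs, $(\nabla F(\mathbf W),\mathbf W)$, by its law under $\widehat\mu\otimes\widehat Q$.

The second step follows the minimum distance approach of Beran and Millar (1994).

## 3 Identification and asymptotic properties

We first list the conditions and then give the results.

### 3.1 Assumptions

Let $T$ be a subspace of the tangent space of $H$ at $\eta$. We say that $T$ *affects* input $j$ if the derivative of $\dot g_j(s,\cdot)$ at $\eta$ is nonzero in some direction in $T$, for some $s\in\mathcal W_j$.

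**Assumption A1.** (i) $H$ is a second countable real-analytic manifold of finite dimension $r\ge0$, for example an open subset of $\mathbb R^r$. Each $g_j$ is real analytic on $\mathcal W_j\times H$.

(ii) $\eta$ takes values in a compact subset of $H$, $\alpha$ is bounded above, and $\varepsilon$ is independent of $(\alpha,\eta)$.

**Assumption A2.** (i) If $\eta\neq\tilde\eta$, then $G(\cdot,\eta)-G(\cdot,\tilde\eta)$ is not constant.

(ii) At every $\eta\in H$, every tangent subspace $T\ne\{0\}$ affects at least $2\dim T+1$ inputs.

Let $\mathcal P$ be the set of all laws of random functions (2.2) that satisfy A1–A2. Its members may have different $r$, $H$ and $g_j$.

**Assumption A3.** (i) Model (2.1) holds, $E\|\mathbf X\|<\infty$, and $F$ is independent of $\mathbf Z$ given $\mathbf U$.

(ii) For almost every $u$, the law of $F$ given $\mathbf U=u$ belongs to $\mathcal P$.

(iii) For almost every $u$, the support of $\mathbf W$ given $\mathbf U=u$ has nonempty interior.

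**Assumption A4.** (i) The sample is IID and $(F,\mathbf U)$ is independent of $\mathbf Z$.

(ii) There are compact sets $\mathcal R$ and $\mathcal U$ such that $\mathbf R,\widehat{\mathbf R}_i\in\mathcal R$, $\mathbf U\in\mathcal U$ and $\mathcal R+(\mathcal U\times\{0\})\subset\mathcal W$. Moreover, $n^{-1}\sum_i\|\widehat{\mathbf R}_i-\mathbf R_i\|\overset{P}{\to}0$.

(iii) $\mathcal M$ is a weakly compact set of laws on $C^1(\mathcal W)\times\mathcal U$. It contains the true law $\mu_0$, and each of its members satisfies A3(ii).

A1 allows discrete, continuous and singular type distributions, and it puts no moment conditions on $\varepsilon$ or $\alpha$. Finite mixtures are the case $r=0$, where A2(ii) is vacuous.

A2(ii) is a nonlinear version of the row-deletion condition of Anderson and Rubin (1956), stated as a counting rule (see Sato, 1992). It concerns whole curves and does not require monotonicity in $\eta$. For a scalar type, it says that a small change in type moves at least three return curves to first order.

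A2 is generic when $d\ge2r+1$, in the following sense. Let $H\subset\mathbb R^r$ be open, fix $s_j\in\mathcal W_j$, and add $\sum_{l=1}^{2r+1}(s-s_j)^l\lambda_{jl}'\eta$ to arbitrary analytic functions $g_j(s,\eta)$. By Whitney's dimension count, for Lebesgue almost every $(\lambda_{jl})$ the first $2r+1$ derivatives of each $g_j$ at $s_j$ define an injective immersion of $H$. Then A2 holds.

A3(i) strengthens the mean restriction of OHS to conditional independence, as in Imbens and Newey (2009). A3(iii) requires continuous variation in all inputs, but the open set may be arbitrarily small.

A4 is used only for estimation. For an example of A4(iii), fix $H$ and let $G$ range over a $C^1$-compact set of functions satisfying A1(i) and A2. Let $(\alpha,\eta,\mathbf U)$ have any law on a fixed compact set, and let $\varepsilon$ be independent of it, with law in a weakly compact set.

### 3.2 Theorems

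The first theorem is the main result.

**Theorem 3.1** *Let $F$ and $\tilde F$ have laws in $\mathcal P$. Suppose that $F(w)$ and $\tilde F(w)$ have the same distribution for each $w$ in a nonempty open subset of $\mathcal W$. Then $F$ and $\tilde F$ have the same law as random functions on $\mathcal W$.*

The conclusion is global. It holds for every member of $\mathcal P$ against every other, including those with a different number of traits. It concerns the law of $F$, so no normalization of $\eta$, or of the split between $\alpha$ and $\varepsilon$, is needed.

When $G$ is known, the problem is the injectivity of an analytic Radon transform (Boman and Quinto, 1987; Mazzucchelli et al., 2023). Here both the measure and the family of surfaces are unknown, and both must be recovered from the transform of that one measure.

The proof cancels the common part of the two laws and examines the remaining individuals with the highest outcomes. Extreme types are also used by Fox and Gandhi (2009), and limits of Laplace transforms by Kitamura and Laage (2018). With one group of inputs, we build an operator that predicts the return to input $j$ under the first law, up to an exponentially small error. Under the second law it leaves a prediction error. With a disjoint group of inputs, we multiply that error by its own conjugate, and positivity forces it to vanish. Two groups and one further input account for the count $2c+1$.

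**Theorem 3.2** *Among structures satisfying Assumption A3, the law of $(Y,\mathbf X,\mathbf Z)$ determines the joint law of $(F,\mathbf X,\mathbf Z)$. In particular, it determines*

*(i) the joint distribution of $F(w^1),\dots,F(w^k)$ for any $w^1,\dots,w^k\in\mathcal W$;*

*(ii) the distribution of the individual returns $\nabla F(\mathbf W)$ given $(Y,\mathbf X,\mathbf Z)$;*

*(iii) the shares $P\{\partial_jF(\mathbf W)<0\}$ and $P\{F(w^1)<F(w^2)\}$, overall and in any group of positive probability defined by $(Y,\mathbf X,\mathbf Z)$.*

**Theorem 3.3** *Under Assumptions A3–A4, $\widehat\mu$ converges weakly to $\mu_0$ in probability. The third-step estimator converges weakly in probability to the law of $(\nabla F(\mathbf W),\mathbf W)$.*

We prove no convergence rate. Even with known linear components, limited variation in the regressors makes the problem severely ill-posed (Gaillac and Gautier, 2022).

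## 4 Partially linear additive models

Further exogenous regressors $\mathbf V$ may enter linearly with random coefficients:

$$Y=F(\mathbf W)+\beta'\mathbf V,\qquad \mathbf X=m(\mathbf Z,\mathbf V)+\mathbf U,\qquad E(\mathbf U\mid\mathbf Z,\mathbf V)=0. \tag{4.1}$$

The coefficients $\beta$ may depend on the type in any way, and they do not count toward its dimension.

**Corollary 4.1** *In (4.1), let $E\|\mathbf X\|<\infty$ and let $(F,\beta)$ be independent of $(\mathbf Z,\mathbf V)$ given $\mathbf U$. Suppose that, given almost every $\mathbf U=u$, A1–A2 hold, $\beta$ is bounded, $\varepsilon$ is independent of $(\alpha,\eta,\beta)$, and the support of $(\mathbf W,\mathbf V)$ has nonempty interior. Then the law of $(F,\beta)$ given $\mathbf U$ is identified.*

**Proof.** Condition on $\mathbf U=u$. For each $v$, the law of $F+\beta'v$ lies in $\mathcal P$. As in the proof of Theorem 3.2, it is identified for all $v$ in an open set. Hence so is

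$$E\exp\Big\{i\sum_kt_kF(w^k)+it\beta'v\Big\},\qquad t=\sum_kt_k .$$

This function is entire in $v$, so it is identified for every $v$. That gives the joint characteristic function of $(F(w^k))_k$ and $\beta$ wherever $t\ne0$. Continuity covers $t=0$. ■

Discrete covariates can be handled by conditioning on them.

## 5 Limits of identification

The counting rule cannot be weakened by one, and additivity cannot be removed.

**Proposition 5.1** *(i) For every $r\ge1$, Theorem 3.1 fails with $d=2r$ if $2\dim T+1$ is replaced by $2\dim T$ in A2(ii). The same marginal distributions are then compatible with a share of negative returns of $0$ and of $1/3$.*

*(ii) For every $d\geq3$, Theorem 3.1 fails with $r=1$ if $G$ may be nonadditive, A1–A2 being read with $\partial_jG$ in place of $\dot g_j$. This is so even when $EF$ is additive.*

**Proof.** (i) Let $\eta$ be uniform on the torus $H=(\mathbb R/2\pi\mathbb Z)^r$. For $a,b>0$, let

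$$F(w)=2w_1+\sum_{k=1}^r\{a\cos(w_{2k-1}-\eta_k)+b\cos(w_{2k}-\eta_k)\}.$$

A1 and A2(i) hold. At least $c$ coordinates are not identically zero on a subspace of dimension $c$, so it affects at least $2c$ inputs.

The summands are independent, and the $k$th is distributed as

$$\{a^2+b^2+2ab\cos(w_{2k-1}-w_{2k})\}^{1/2}\cos\eta_k .$$

Thus $(a,b)=(1,4)$ and $(4,1)$ give the same marginals. The first return is $2-a\sin(w_1-\eta_1)$. It is negative with probability $0$ in the first case and $1/3$ in the second.

(ii) Let $\mathcal W=(0,1)^d$, $s=\sum_jw_j$ and $H=\mathbb R$. Let $(\alpha,\eta)$ be uniform on the unit circle. Then $F=\alpha+\eta s$ and $\tilde F=\eta(1+s^2)^{1/2}$ have the same marginals, with mean zero. In both, the type affects every input. Their returns, $\eta$ and $\eta s(1+s^2)^{-1/2}$, have different distributions. ■

Additivity remains informative without analyticity or finite-dimensional types.

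**Proposition 5.2** *Let $F$ and $\tilde F$ be any random additive $C^1$ functions with partial derivatives bounded in absolute value by $L$. Suppose they have the same marginals near $w$. For every $a\in\mathbb R^d$, the 2-Wasserstein distance between the laws of $a'\nabla F(w)$ and $a'\nabla\tilde F(w)$ is at most $2L\|a\|$. It can equal $L\|a\|/\sqrt2$.*

In particular, the law of a person's return averaged over the $d$ inputs is determined up to $2L/\sqrt d$.

**Proof.** Differentiate $Ee^{itF(w)}$ once in each input of a set $I$, divide by $(it)^{\#I}$, and let $t\to0$. By additivity the limit is $E\prod_{j\in I}\partial_jF(w)$. These moments are therefore the same for $F$ and $\tilde F$.

Given $F$, draw independent $\xi_j\in\{-L,L\}$ with means $\partial_jF(w)$. The moments above determine the law of $\xi$, so it is the same under $F$ and $\tilde F$. Also $E\{a'(\xi-\nabla F(w))\}^2\le L^2\|a\|^2$. The triangle inequality gives the bound.

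For the last claim, take independent uniform angles $\vartheta_j$ and compare $L\sum_j\cos(w_j-\vartheta_j)$ with the constant function $L\sum_j\cos\vartheta_j$. ■

## 6 Conclusion

Additivity is usually imposed to improve convergence rates. Imposed on individual response functions, it also has identifying power. With analytic components, compactly supported finite-dimensional types, our intercept structure and the counting rule, one cross-section with valid continuous instruments determines the joint law of potential outcomes. A specification with seven continuous inputs, the number that OHS treat nonparametrically, can accommodate up to three latent traits beyond the intercept and the first-stage errors.

Convergence rates remain open. We also do not know whether analyticity, or the upper bound on $\alpha$, can be removed from Theorem 3.1.

## Appendix

## A Proof of the Results in Section 3

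Let $|\cdot|$ be the maximum norm and $\iota_j$ the $j$th unit vector. In a chart of $H$, let $J(w,\eta)$ be the $d\times r$ matrix with rows $J_j=\partial\dot g_j(w_j,\eta)/\partial\eta'$. Write $J_I$ for the rows indexed by $I$, and $J_j^{(l)}$ for the $l$th derivative of $J_j$ in $w_j$.

Call a $d\times r$ matrix *redundant* if, for every subspace $T\neq\{0\}$ of $\mathbb R^r$, at least $2\dim T+1$ of its rows are nonzero on $T$. A redundant matrix has rank $r$.

**Lemma A.1** *Let $J$ and $\tilde J$ be redundant, of sizes $d\times r$ and $d\times\tilde r$. For each $j$ there are disjoint sets $A,B$, neither containing $j$, such that $J_A$ and $\tilde J_B$ are square and nonsingular.*

**Proof.** Let $E=\{1,\dots,d\}\setminus\{j\}$ and $I\subset E$. Taking $T=\ker J_I$ gives $\#(E\setminus I)\ge2(r-\operatorname{rank}J_I)$, and likewise for $\tilde J$. Averaging the two inequalities,

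$$\#(E\setminus I)+\operatorname{rank}J_I+\operatorname{rank}\tilde J_I\ge r+\tilde r .$$

By the matroid union theorem (Schrijver, 2003, Chapter 42), the minimum of the left side over $I$ is the largest size of a set $A\cup B\subset E$ for which $J_A$ and $\tilde J_B$ each have independent rows. Size $r+\tilde r$ forces $A$ and $B$ to be disjoint, of sizes $r$ and $\tilde r$. ■

A2 does not make $J(w,\eta)$ redundant at every point, and it lets different types have the same returns at a given $w$. The next lemma shows that almost every point of an upper envelope avoids both problems. A function is *locally semiconvex* if, near each point, adding a multiple of $\|w\|^2$ makes it convex.

**Lemma A.2** *Let A1(i) and A2 hold, and let $\varphi:\mathcal W\to\mathbb R$ be locally semiconvex. Call $\eta$ tangent at $w$ if $\varphi$ is differentiable at $w$ and $\nabla_wG(w,\eta)=\nabla\varphi(w)$. Then, for almost every $w$,*

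*(i) $J(w,\eta)$ is redundant for every $\eta$ tangent at $w$;*

*(ii) at most one $\eta$ is tangent at $w$.*

**Proof.** We use Alexandrov's theorem in the following form (Rockafellar and Wets, 1998, Theorem 13.51). The set $D$ on which $\varphi$ is differentiable has full measure, and $\nabla\varphi$ is almost everywhere differentiable relative to $D$, with symmetric derivative $\nabla^2\varphi$. Derivatives below are relative to $D$. By the Lebesgue density theorem, any measurable and almost everywhere differentiable function $h$ satisfies

$$\nabla h=0\quad\text{almost everywhere on }\{h=0\}. \tag{A.1}$$

A *selection* is a map $\eta(w)=\theta(w,\nabla\varphi(w))$, where $\theta$ is smooth from an open subset of $\mathbb R^{2d}$ into a chart of $H$. It has an $r\times d$ derivative $M$ almost everywhere on its domain. By (A.1), at almost every $w$ where $\eta(w)$ is tangent,

$$\nabla^2\varphi=\operatorname{diag}(\ddot g_j)+JM,\qquad\text{and hence}\qquad JM=M'J'. \tag{A.2}$$

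*Part (i): reduction to one selection.* Countably many charts cover $H$, so fix one. Let $\Sigma$ be the set of $(w,\eta)$ at which $J$ is not redundant. It is a finite union of sets defined by vanishing minors, so it is the zero set of an analytic function. Such a set is a countable union of connected analytic submanifolds (Bierstone and Milman, 1988, Section 2).

On each submanifold, $\Psi(w,\eta)=(w,\nabla_wG(w,\eta))$ has constant rank outside a proper analytic subset. By induction on dimension, we may take the rank to be constant on each. By the rank theorem, each is covered by countably many pieces $N$ such that $\Psi:N\to\Psi(N)$ has a right inverse that extends smoothly to a neighborhood of $\Psi(N)$.

We thus obtain countably many selections with the following property. If some type is tangent and nonredundant at $w$, then one of the selections gives such a type at $w$. It suffices to show that no selection does so on a set of positive measure.

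*Part (i): a dimension count.* Suppose that one does. Consider the countably many determinants $h(w,\eta)$ of $r\times r$ matrices whose rows are unit vectors or rows $J_i^{(l)}$. Choose $w$ in the set so that (A.2) holds and the conclusion of (A.1) holds for every $h(w,\eta(w))$. Evaluate everything at $(w,\eta(w))$.

Let $\mathcal C=\operatorname{range}M'$ and $c_0=\dim\ker J$. The chain rule gives

$$h=0\ \Longrightarrow\ \nabla_wh=-M'\nabla_\eta h\in\mathcal C. \tag{A.3}$$

By (A.2), the range of $JM$ lies in $\mathcal C\cap\operatorname{range}J$. Its dimension is at least $\dim\mathcal C-c_0$. Therefore

$$\mathcal C\cap\operatorname{range}J\ \text{ has codimension at most }c_0\text{ in }\mathcal C. \tag{A.4}$$

Let $T\ne\{0\}$ maximize $2\dim T-\#\{i:J_iT\ne0\}$, and put $c=\dim T$. The maximum is at least $2c_0$: use $\ker J$ if $c_0>0$, and nonredundancy otherwise. Partition the inputs into three sets:

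- $I_0$, the inputs not affected by $T$;
- $I_2$, those with $J_iT\neq0$;
- $I_1$, the rest.

By maximality, $T=\ker J_{I_0\cup I_1}$. Let $T_1$ be the common kernel of all $J_i^{(l)}$ with $i\in I_0$ and $l\ge0$, and let $T_2=\ker J_{I_0}$. Then $T\subset T_1\subset T_2$. Write $c_1=\dim T_1$ and $c_2=\dim T_2$.

By analyticity, $T_1$ affects no input in $I_0$, so A2(ii) gives $\#I_1+\#I_2\ge2c_1+1$. Combining this with $\#I_2\le2c-2c_0$ gives the first inequality below. Comparing $T_2$ with the maximizer $T$ gives the second:

$$\#I_1\ge2(c_1-c)+2c_0+1,\qquad \#I_1\ge2(c_2-c). \tag{A.5}$$

Choose $A\subset I_1$ with $\#A=c_1-c$ and $T=T_1\cap\ker J_A$. For $j\in I_1\setminus A$, analyticity gives an $l\geq0$ with $J_j^{(l)}T=0$ and $J_j^{(l+1)}T\ne0$. Let $h$ be the determinant with the following rows:

- $r-c_1$ rows $J_i^{(l')}$, $i\in I_0$, that form a basis of $T_1^\perp$;
- the rows of $J_A$;
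- the row $J_j^{(l)}$;
- $c-1$ unit vectors, chosen so that replacing $J_j^{(l)}$ by $J_j^{(l+1)}$ makes the matrix nonsingular.

The first $r-c+1$ rows lie in $T^\perp$, which has dimension $r-c$, so $h=0$. They remain in $T^\perp$ when one of them is differentiated in $w_i$ with $i\in I_0$, so $\partial_ih=0$ for such $i$. Also $\partial_jh\neq0$, and $h$ involves no input outside $I_0\cup A\cup\{j\}$.

By (A.3), $\mathcal C$ therefore contains a vector supported on $A\cup\{j\}$ with nonzero $j$th entry. So the subspace $\mathcal C_1$ of vectors in $\mathcal C$ supported on $I_1$ has dimension at least $\#I_1-(c_1-c)$.

If $J\tau$ is supported on $I_1$, then $\tau\in T_2$. Such vectors form a space of dimension at most $\dim J_{I_1}T_2=c_2-c$. By (A.4), $\dim\mathcal C_1\le c_2-c+c_0$. Hence

$$\#I_1\le(c_1-c)+(c_2-c)+c_0 .$$

This contradicts the average of the two inequalities in (A.5).

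*Part (ii).* Where $J$ has rank $r$, the map $\Psi$ is an immersion and has smooth local left inverses. By (i), countably many selections therefore give all tangent types at almost every $w$.

Take two of them, $\eta(w)$ and $\tilde\eta(w)$, with matrices $J,M$ and $\tilde J,\tilde M$. Work on the set where both are tangent, both $J$ and $\tilde J$ are redundant, and (A.2) holds for both.

Fix $j$ and take $A,B$ from Lemma A.1. There is a vector $\xi$ supported on $A\cup\{j\}$ with $\xi_j=1$ and $J'\xi=0$. By (A.2), $JM\xi=0$, so $M\xi=0$ and $(\nabla^2\varphi\,\xi)_B=0$. Then (A.2) for $\tilde\eta$ gives $\tilde J_B\tilde M\xi=0$, so $\tilde M\xi=0$. Consequently, the functions

$$h_l(w)=g_j^{(l)}(w_j,\eta(w))-g_j^{(l)}(w_j,\tilde\eta(w))$$

satisfy $\xi'\nabla h_l=h_{l+1}$ on our set. Tangency gives $h_1=0$ there. By (A.1) and induction, $h_l=0$ almost everywhere on the set for all $l\geq1$.

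This holds for every $j$, so $G(\cdot,\eta(w))-G(\cdot,\tilde\eta(w))$ is constant by analyticity. A2(i) gives $\eta(w)=\tilde\eta(w)$. ■

The next lemma reproduces any analytic function of the type by differentiating in the inputs. It also controls the same operator on functions from a different model. It is an elementary form of division for microdifferential operators (Sato et al., 1973), and its recursion is related to the moment argument of Strichartz (1982).

**Lemma A.3** *Let $\Gamma(w,p)$ be holomorphic near the origin of $\mathbb C^k\times\mathbb C^k$, with $\Gamma(0,p)=0$ and $\nabla_w\Gamma(0,p)=p$. Let $\rho>0$. There are $K,\rho_0,\kappa_0>0$ with the following property.*

*Let $0<\kappa\le\kappa_0$ and $t\ge1$. Let $a$ be holomorphic on $\{|p|<\rho\}$, with finite supremum norm $\|a\|_\infty$. Then there is a functional $\ell_{a,t}$, a finite linear combination of partial derivatives at $w=0$, such that:*

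*(i) $|\ell_{a,t}(e^{t\Gamma(\cdot,p)})-a(p)|\le2\|a\|_\infty2^{-\kappa t}$ for $|p|\le\rho_0$.*

*(ii) If $\psi$ is holomorphic and $|\psi(w)|\le L|w|$ on $\{|w|\le K\kappa\}$, then $|\ell_{a,t}(e^{t\psi})|\le2\|a\|_\infty e^{KL\kappa t}$.*

*(iii) If also $L\le1/K$, then $|\ell_{a,t}(e^{t\psi})|\le2\|a\|_\infty$. For fixed $a$, $\psi$ and $\kappa$, moreover, $\ell_{a,t}(e^{t\psi})\to a(\nabla\psi(0))$ as $t\to\infty$.*

**Proof.** If $k=0$, then $a$ is a number and multiplication by $a$ will do. Let $k\ge1$ and $\|a\|_\infty=1$.

Near the origin, the equation $q=\nabla_w\Gamma(w,p)$ has a holomorphic solution $p=\pi(w,q)$, and $\pi(0,q)=q$. Choose $\sigma>0$ so that $\pi$ is holomorphic, with $|\pi|<\rho$, on a neighborhood of $\{|w|,|q|\le2\sigma\}$. Write $\|b\|_s$ for the supremum of $|b(w,q)|$ over $|w|,|q|\le s$.

In the coordinates $(w,q)$, differentiation in $w_i$ at fixed $p$ is a vector field $\mathcal D_i$ with bounded holomorphic coefficients. Define also

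$$\Delta_ib=\frac{b(w,q_1,\dots,q_i,0,\dots,0)-b(w,q_1,\dots,q_{i-1},0,\dots,0)}{q_i},$$

so that

$$b(w,q)=b(w,0)+\sum_iq_i\,\Delta_ib(w,q). \tag{A.6}$$

The maximum principle and Cauchy's inequality give a constant $C_0$ such that, for $\sigma\le s'<s\le2\sigma$,

$$\|\Delta_ib\|_s\le\frac2\sigma\|b\|_s,\qquad\|\mathcal D_ib\|_{s'}\le\frac{C_0}{s-s'}\|b\|_s. \tag{A.7}$$

The first bound also holds at $s=\sigma$.

Put $\mathcal E=e^{t\Gamma(w,p)}$, and let $\partial_i$ be the derivative in $w_i$ at fixed $p$. Since $\partial_i\mathcal E=tq_i\mathcal E$, (A.6) gives

$$b\,\mathcal E=b(w,0)\,\mathcal E+t^{-1}\sum_i\big\{\partial_i[(\Delta_ib)\mathcal E]-(\mathcal D_i\Delta_ib)\mathcal E\big\}. \tag{A.8}$$

Consider words $\omega$ in the $2k$ letters $\Delta_i$ and $-\mathcal D_i\Delta_i$, and let $\Omega_n$ be the set of words of length $n$. Let $b_\omega$ be the result of applying $\omega$ to $b=a\circ\pi$. Let the multi-index $\gamma(\omega)$ count the letters of the first kind. Iterating (A.8) $N=\lfloor\kappa t\rfloor$ times and setting $w=0$ yields

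$$a(p)=\ell_{a,t}(\mathcal E)+t^{-N}\sum_{\omega\in\Omega_N}\partial^{\gamma(\omega)}[b_\omega\mathcal E]\big|_{w=0}, \tag{A.9}$$

where we define

$$\ell_{a,t}(v)=\sum_{n<N}t^{-n}\sum_{\omega\in\Omega_n}\partial^{\gamma(\omega)}[b_\omega(w,0)v(w)]\big|_{w=0}.$$

Set $K=8ek/\sigma$. Choose $\kappa_0$ and $\rho_0<\rho$ so that $K\kappa_0\le\sigma$ and $C_0K\kappa_0\le\sigma$. Require also that, for $|w|\le K\kappa_0$ and $|p|\le\rho_0$, the change of coordinates is valid, $|q|\le\sigma$, and $|\Gamma(w,p)|\le|w|/K$. This is possible because $\nabla_w\Gamma(0,0)=0$.

Let $1\le n\le N$, and let $\omega\in\Omega_n$ have $l$ letters of the first kind. Apply (A.7), losing radius $\sigma/n$ at each $\mathcal D_i$. This gives

$$\|b_\omega\|_\sigma\le(2/\sigma)^n(C_0n/\sigma)^{n-l}\le(2/\sigma)^n(t/K)^{n-l}.$$

Cauchy's inequality on $\{|w|\le Kn/t\}$ bounds $\partial^{\gamma(\omega)}$ at zero by the supremum times $l!\,(Kn/t)^{-l}\le(t/K)^l$. There are $(2k)^n$ words. So the $n$th term of $\ell_{a,t}(e^{t\psi})$ is at most

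$$\Big(\frac{4k}{\sigma K}\Big)^n\sup_{|w|\le Kn/t}|e^{t\psi}|\le(2e)^{-n}e^{KLn}.$$

The bound also holds for $n=0$. Summing proves (ii) and the bound in (iii). The same estimate with $L=1/K$ bounds the remainder in (A.9) by $2^{-N}$, which proves (i).

For the limit in (iii), note that $b_\omega$ does not depend on $t$. As $t\to\infty$, the contribution of a word tends to zero if it contains a letter of the second kind. Otherwise it tends to $b_\omega(0,0)\,q^{\gamma(\omega)}$, with $q=\nabla\psi(0)$. The $n$th term is dominated by $2^{-n}$, so these limits may be summed.

The resulting series is the iteration of (A.6) at $w=0$. Its remainder after $n$ steps is at most $(2\sum_i|q_i|/\sigma)^n$, which tends to zero because $\sum_i|q_i|\le1/K$. The sum is therefore $b(0,q)=a(q)$. ■

The last lemma is classical.

**Lemma A.4** *Let $\lambda$ be a finite signed measure on $\mathbb R$ whose support is bounded above. If $\int e^{ty}d\lambda=O(e^{-ct})$ as $t\to\infty$, then $\lambda$ vanishes on $(-c,\infty)$.*

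**Proof.** The function $z\mapsto\int_{y>-c}e^{z(y+c)}d\lambda$ is entire and of exponential type. It is bounded on the closed left half-plane and on the positive real axis. By the Phragmén–Lindelöf theorem it is bounded on the two remaining quadrants, so it is constant. It tends to zero as $z\to-\infty$, so it vanishes. Uniqueness of Fourier transforms completes the proof. ■

**Proof of Theorem 3.1.** Tildes mark the objects that belong to $\tilde F$. Since $\eta$ has compact support, the functions $G(\cdot,\eta)$ have uniformly bounded holomorphic extensions to a common neighborhood of each point of $\mathcal W$. Hence $Ee^{itF(w)}$ is analytic in $w$, and the marginals of $F$ and $\tilde F$ agree on all of $\mathcal W$.

*Step 1: removing the noise.* Let $F_0=\alpha+G(\cdot,\eta)$, $\chi(t,w)=Ee^{itF_0(w)}$ and $\chi_\varepsilon(t)=Ee^{it\varepsilon}$. Then $\chi_\varepsilon\chi=\tilde\chi_\varepsilon\tilde\chi$. Fix $w^0$. Since $\chi_\varepsilon$ and $\tilde\chi_\varepsilon$ are nonzero near zero,

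$$\chi(t,w)\,\tilde\chi(t,w^0)=\tilde\chi(t,w)\,\chi(t,w^0) \tag{A.10}$$

for small real $t$.

The variables $F_0(w)$ and $\tilde F_0(w)$ are bounded above. So $\chi$ and $\tilde\chi$ are holomorphic in $t$ on the lower half-plane and continuous on its closure. By Schwarz reflection, such a function cannot vanish on a real interval unless it vanishes identically. Thus (A.10) holds for all real $t$, and $\tilde\chi(\cdot,w^0)$ is nonzero on a dense subset of $\mathbb R$.

Let $\zeta$ and $\tilde\zeta$ be copies of $F_0(w^0)$ and $\tilde F_0(w^0)$, independent of everything else. By (A.10), $F_0+\tilde\zeta$ and $\tilde F_0+\zeta$ have the same marginals. Their laws lie in $\mathcal P$, with zero noise term.

Suppose the theorem holds in the noiseless case. Then, with $t=\sum_kt_k$,

$$Ee^{i\sum_kt_kF_0(w^k)}\,\tilde\chi(t,w^0)=Ee^{i\sum_kt_k\tilde F_0(w^k)}\,\chi(t,w^0).$$

Multiply by $\chi_\varepsilon(t)$, use $\chi_\varepsilon\chi=\tilde\chi_\varepsilon\tilde\chi$, and cancel $\tilde\chi(t,w^0)$ where it is nonzero. By continuity, $F$ and $\tilde F$ have the same finite-dimensional distributions. We may therefore assume that $\varepsilon=\tilde\varepsilon=0$.

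*Step 2: the upper envelope.* Let $\Pi$ and $\tilde\Pi$ be the two laws, and suppose that $\nu=\Pi-\tilde\Pi\ne0$. Its Jordan decomposition $\nu=\nu^+-\nu^-$ satisfies $\nu^+\le\Pi$ and $\nu^-\le\tilde\Pi$. The two parts are nonzero and have the same marginals. In particular,

$$\int e^{tf(w)}\,d\nu(f)=0\qquad(t>0,\ w\in\mathcal W). \tag{A.11}$$

Let $S^\pm$ be the supports of $\nu^\pm$. By A1(ii), each $f\in S^+$ is a constant plus $G(\cdot,\eta)$, with the constant bounded above and $\eta$ in a fixed compact set. The same holds for $S^-$ with $\tilde G$. Equal marginals have the same upper endpoint, so

$$\varphi(w):=\max_{f\in S^+}f(w)=\max_{f\in S^-}f(w).$$

The Hessians of these functions are locally uniformly bounded, so $\varphi$ is locally semiconvex.

Choose a point at which $\varphi$ is differentiable and the conclusions of Lemma A.2 hold for both $G$ and $\tilde G$. Translate this point to the origin. Subtract one affine function from all responses so that $\varphi(0)=0$ and $\nabla\varphi(0)=0$.

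If $f\in S^\pm$ and $f(0)=0$, then $\varphi-f$ has a minimum at zero, so $\nabla f(0)=0$. The type of $f$ is thus the unique tangent type. Call it $\eta^*$ for $S^+$ and $\tilde\eta^*$ for $S^-$. Both $J(0,\eta^*)$ and $\tilde J(0,\tilde\eta^*)$ are redundant.

Define the layer $\mathcal L_\delta=\{f:f(0)\ge-\delta\}$. By compactness, as $\delta\downarrow0$,

$$\text{the types in }S^+\cap\mathcal L_\delta\text{ and }S^-\cap\mathcal L_\delta\text{ converge uniformly to }\eta^*\text{ and }\tilde\eta^*. \tag{A.12}$$

Write $f_i(s)=f(s\iota_i)-f(0)$ and $f_A(w_A)=\sum_{i\in A}f_i(w_i)$. There are $L,\sigma_0>0$ such that every $f\in S^+\cup S^-$ is holomorphic on $\{|w|\le\sigma_0\}$ and satisfies $\sum_i|\dot f_i(w_i)|\le L$ there. This also justifies differentiating (A.11) under the integral.

*Step 3: near the envelope, the two models have the same curves.* Fix $j$. Take $A,B$ from Lemma A.1, applied to $J(0,\eta^*)$ and $\tilde J(0,\tilde\eta^*)$. Let $\theta$ be the local analytic inverse of $\eta\mapsto(\dot g_i(0,\eta))_{i\in A}$, with $\theta(0)=\eta^*$. Define $\tilde\theta$ in the same way from $\tilde G$, $B$ and $\tilde\eta^*$.

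We claim that, for some $\delta_j>0$ and $|\nu|$-almost every $f\in\mathcal L_{\delta_j}$,

$$\dot f_j(s)=\dot g_j\big(s,\theta(\nabla_Af(0))\big)\qquad\text{for all }s\in\mathcal W_j. \tag{A.13}$$

For $\nu^+$ this follows from (A.12). For $\nu^-$ we construct two functionals.

The first uses the inputs in $A$. The function

$$\Gamma^A(w_A,p)=\sum_{i\in A}\{g_i(w_i,\theta(p))-g_i(0,\theta(p))\}$$

satisfies the hypotheses of Lemma A.3. Choose $\rho_A,s_0>0$ so that $a_s(p)=\dot g_j(s,\theta(p))$ is holomorphic and bounded on $\{|p|<\rho_A\}$, uniformly over real $|s|\le s_0$. Let $K_A$ and $\ell^A=\ell_{a_s,t}$ be given by the lemma, with $\kappa$ to be fixed below. Put

$$\Xi_{s,t}(f)=\dot f_j(s)-\ell^A(e^{tf_A}).$$

The second uses the inputs in $B$. Since $\nabla_w\tilde G(0,\tilde\eta^*)=0$, there is a $\rho_B>0$ such that $\tilde G(w,\tilde\theta(q))$ is holomorphic, with $\sum_i|\partial_i\tilde G|\le1/K_A$, for complex $|w|,|q|\le\rho_B$. Decrease $s_0$ below $\rho_B$ and $\sigma_0$. If $K_A\kappa\le\rho_B$, the function

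$$b_{s,t}(q)=\Xi_{s,t}\big(\tilde G(\cdot,\tilde\theta(q))\big)$$

is holomorphic on $\{|q|<\rho_B\}$. By Lemma A.3(iii), it is bounded there uniformly in $s$, $t$ and $\kappa$.

Define $\Gamma^B$ from $\tilde G$, $B$ and $\tilde\theta$ as $\Gamma^A$ was defined. Apply Lemma A.3 to $\Gamma^B$, the radius $\rho_B$, and the holomorphic function $q\mapsto\overline{b_{s,t}(\bar q)}$. Call the resulting constant and functional $K_B$ and $\ell^B$, and put

$$\Xi^*_{s,t}(f)=\ell^B(e^{tf_B}).$$

Now use additivity. When the inputs outside $A\cup B\cup\{j\}$ are zero,

$$e^{tf(w)}=e^{tf(0)}\,e^{tf_j(w_j)}\,e^{tf_A(w_A)}\,e^{tf_B(w_B)} .$$

The three groups of inputs are disjoint. Applying $(t^{-1}\partial_j-\ell^A)\ell^B$ to (A.11) at $w=s\iota_j$ therefore gives

$$\int\Xi_{s,t}(f)\,\Xi^*_{s,t}(f)\,e^{tf(s\iota_j)}\,d\nu(f)=0. \tag{A.14}$$

Let $K=\max(K_A,K_B)$. None of the constants chosen so far depends on $\kappa$. By (A.12), we can choose first $\delta>0$ and then $\kappa>0$ with the following properties.

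- Each $f\in S^+\cap\mathcal L_\delta$ has type $\theta(p)$, and each $f\in S^-\cap\mathcal L_\delta$ has type $\tilde\theta(q)$, with $p$ and $q$ real and within the radii of Lemma A.3(i).
- Each such $f$ satisfies $\sum_i|\dot f_i(w_i)|\le1/K$ for complex $|w|\le K\kappa$.
- $\kappa$ is admissible in both uses of Lemma A.3, $K\kappa\le\min(\rho_B,\sigma_0)$, and $(2KL+1)\kappa\le\delta$.

Below, $C$ denotes constants that do not depend on $s$, $t$ or $f$. Lemma A.3 gives the following bounds.

- On $S^+\cap\mathcal L_\delta$: $|\Xi_{s,t}|\le C2^{-\kappa t}$ and $|\Xi^*_{s,t}|\le C$.
- On $S^-\cap\mathcal L_\delta$: $|\Xi_{s,t}|\le C$ and $|\Xi^*_{s,t}-\overline{\Xi_{s,t}}|\le C2^{-\kappa t}$.
- On the rest of $S^+\cup S^-$: $|\Xi_{s,t}\Xi^*_{s,t}|\,e^{tf(0)}\le Ce^{(2KL\kappa-\delta)t}\le C2^{-\kappa t}$.

Since $f(0)\le0$ and $|f_j(s)|\le L|s|$, (A.14) implies

$$\int_{\mathcal L_\delta}|\Xi_{s,t}|^2e^{tf(s\iota_j)}\,d\nu^-\le C2^{-\kappa t}e^{L|s|t}.$$

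Take $\delta_j=\kappa/8$ and $|s|\le\min\{s_0,\kappa/(8L)\}$. On $S^-\cap\mathcal L_{\delta_j}$ we have $f(s\iota_j)\ge-\kappa/4$. The integrand is nonnegative, so

$$\int_{\mathcal L_{\delta_j}}|\Xi_{s,t}|^2\,d\nu^-\le Ce^{(3/8-\log2)\kappa t}\longrightarrow0 .$$

By Lemma A.3(iii), $\Xi_{s,t}(f)\to\dot f_j(s)-a_s(\nabla_Af(0))$ on this layer. By Fatou's lemma the limit is zero $\nu^-$-almost everywhere. This holds simultaneously for all small rational $s$. Both sides of (A.13) are analytic in $s$, so the claim follows.

*Step 4: near the envelope, the two models have the same weights.* For $p\in\mathbb R^d$ near zero, let $\theta_j(p)=\theta(p_A)$, with the $A$ and $\theta$ used for input $j$. Define

$$\Gamma(w,p)=\sum_{j=1}^d\big\{p_jw_j+g_j(w_j,\theta_j(p))-g_j(0,\theta_j(p))-w_j\,\dot g_j(0,\theta_j(p))\big\}.$$

This function satisfies the hypotheses of Lemma A.3 with $k=d$. Apply the lemma with $\rho=1$, and let $K$, $\rho_0$ and $\kappa_0$ now denote its constants.

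By (A.12) and (A.13), there is a $\delta>0$ such that, for $|\nu|$-almost every $f\in\mathcal L_\delta$,

$$|\nabla f(0)|\le\rho_0\qquad\text{and}\qquad f=f(0)+\Gamma(\cdot,\nabla f(0))\ \text{ on }\mathcal W. \tag{A.15}$$

Choose $\kappa\le\kappa_0$ with $K\kappa\le\sigma_0$ and $(KL+1)\kappa\le\delta$. For a real polynomial $a$, apply $\ell_{a,t}$ to (A.11). Use Lemma A.3(i) on $\mathcal L_\delta$ and Lemma A.3(ii) elsewhere. This gives

$$\int a(\nabla f(0))\,e^{tf(0)}\,d\nu(f)=O(2^{-\kappa t}).$$

The number $c=\kappa\log2<\delta$ does not depend on $a$. By Lemma A.4,

$$\int_{f(0)>-c}h(f(0))\,a(\nabla f(0))\,d\nu(f)=0$$

for every bounded measurable $h$ and every polynomial $a$. By the Weierstrass theorem, the restriction of $\nu$ to $\{f(0)>-c\}$ has zero image under $f\mapsto(f(0),\nabla f(0))$.

By (A.15), $f$ is almost everywhere a measurable function of this vector, so the restriction itself is zero. But $\{f(0)>-c\}$ is open and meets the support $S^+$, so it has positive $\nu^+$-measure. This contradiction proves that $\Pi=\tilde\Pi$. ■

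**Proof of Theorem 3.2.** The observed law determines $m(\mathbf Z)=E(\mathbf X\mid\mathbf Z)$, and hence the law of $(Y,\mathbf W,\mathbf Z,\mathbf U)$. Let $\Pi_u$ be the law of $F$ given $\mathbf U=u$. The vector $\mathbf W$ is a function of $(\mathbf Z,\mathbf U)$. So by A3(i), the law of $Y$ given $(\mathbf W,\mathbf U)=(w,u)$ is the marginal of $\Pi_u$ at $w$.

Consider two structures with the same observed law. For almost every $u$, the marginals of $\Pi_u$ and $\tilde\Pi_u$ agree at almost every $w$ under the conditional law of $\mathbf W$. By continuity they agree on the interior of its support, which is nonempty by A3(iii). Theorem 3.1 gives $\Pi_u=\tilde\Pi_u$.

By A3(i), this is also the law of $F$ given $(\mathbf Z,\mathbf U)$. The law of $(F,\mathbf X,\mathbf Z)$ is therefore identified. Since $Y=F(\mathbf W)$, parts (i)–(iii) follow. ■

**Proof of Theorem 3.3.** Let $Q_0$ be the law of $\mathbf R$, and let $P_0=P(\mu_0,Q_0)$. By A4(i)–(ii) and the weak convergence of empirical measures, $d_{BL}(\widehat P,P_0)\overset{P}{\to}0$. Every subsequence has a further subsequence along which this convergence is almost sure. Fix a sample path on which it holds. Then $\widehat Q\to Q_0$ weakly.

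The map $(f,w)\mapsto(f(w),\nabla f(w))$ is continuous, so $P(\mu,Q)$ is jointly weakly continuous. The criterion therefore tends to zero at $\mu_0$, and hence at $\widehat\mu$. Every limit point $\mu\in\mathcal M$ of $\widehat\mu$ thus satisfies $P(\mu,Q_0)=P_0$. The proof of Theorem 3.2 shows that $\mu=\mu_0$.

Compactness of $\mathcal M$ gives $\widehat\mu\to\mu_0$. The continuous mapping theorem, applied to $\widehat\mu\otimes\widehat Q$, gives the second claim. ■
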